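# Steady States of Nudge Systems: Concave Utility Guarantees the Mean Field Prediction, S-Shaped Utility Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nudge systems in which agents earn coupons by taking costly actions, compete in lotteries within random clusters, and derive utility from their accumulated surplus. Such systems are designed using a stationary mean field equilibrium (MFE). We ask whether an MFE describes a large finite system in steady state, when agents observe only their own histories and do not distort probabilities. For the Plackett–Luce lottery and any concave, non-affine utility it does, with an error of order $N^{-1/2}$ for $N$ agents. Now take any smooth anonymous lottery that awards a fixed number of prizes and rewards coupons, and any increasing utility of polynomial growth that is smooth with positive curvature on some interval, such as the Tversky–Kahneman utility. We choose the remaining parameters so that every MFE has 99% of the agents taking one action. Yet in a large system following any MFE policy, at most 1% take that action in steady state, with overwhelming probability. In this system, no sequence of asymptotic equilibria has a deterministic limiting action distribution. Finally, for one prize per cluster and any utility, a serial lottery implements any strict MFE, except on a fraction of agents no larger than the highest winning probability.

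## 1. Introduction

Operators of transportation and energy networks use lotteries to move demand away from peak hours. A participant who accepts some discomfort receives coupons, and the coupons compete for a fixed number of prizes. The fixed budget is attractive to the operator, but it makes each participant's odds depend on what everyone else does.

Li et al. [12] model such a *nudge system* as a mean field game and prove that a stationary mean field equilibrium (MFE) exists. They use it to predict the savings of an electricity provider, and they view incentive design as the selection of a good MFE. This program requires that the population actually settle at the MFE when the game is repeated. They raise this question, give numerical evidence, and leave it open. We show that the answer depends on the curvature of the utility function.

### 1.1 Prospect Theory

Prospect theory describes decision makers whose utility is concave over gains and convex over losses. The standard example [15] is $u(x)=x^\gamma$ for $x\ge0$ and $u(x)=-\varphi(-x)^\gamma$ for $x<0$, where $0<\gamma<1<\varphi$. With concave utility, a loss makes an agent try harder. On a convex stretch, a loss can discourage him, so that chance differences between agents grow.

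The theory also distorts probabilities. We study the shape of $u$ alone, which is the case $\xi=1$ of the model in [12].

### 1.2 Mean Field Games

An MFE is usually justified by fixing a time horizon and letting the number of agents $N$ grow. A statement about the steady state takes these limits in the opposite order. Although each agent eventually leaves, his actions affect his opponents, who go on to affect later entrants. Turnover alone therefore need not make the two orders agree.

### 1.3 Main Results

Throughout, $u$ is nondecreasing with at most polynomial growth, and agents observe only their own histories.

(1) For concave, non-affine $u$ and the Plackett–Luce lottery, a population following an MFE policy approaches that MFE from every initial state. The expected distance after $k$ rounds is at most $(k+1)\beta^k+C/\sqrt N$, where $\beta$ is the survival probability. No restriction is placed on cluster size, prize size or lifetime (Theorem 1).

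(2) Suppose that $u$ is $C^2$ near a point where $u''>0$. For every anonymous, responsive lottery (Section 3), we construct a five-action system in which every MFE mispredicts the steady-state actions of almost all agents who follow its policy. No other deterministic prediction is consistent with approximate equilibrium either (Theorem 2). Thus, among non-affine $C^2$ utilities, concavity is exactly the condition that guarantees the mean field prediction for Plackett–Luce lotteries.

(3) With one prize per cluster, giving up anonymity restores the prediction. A serial lottery with the same budget implements any strict MFE in all asymptotic equilibria, except on a fraction of agents no larger than the highest winning probability (Theorem 3).

### 1.4 Related Work

Mean field games with random matching and regeneration were developed for auctions [9] and scheduling [13]. The approximation arguments in [9, 12] rest on finite-horizon propagation of chaos [7].

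Yardim, Goldman and He [16] prove an $O(N^{-1/2})$ approximation for stationary mean field games under the assumption that the population map is non-expansive. They also design a transition kernel for which the error decays slowly, and does not vanish in the undiscounted limit. Nutz, San Martin and Tan [14] find mean field equilibria that are limits of approximate equilibria but not of exact ones. In Theorem 2, the lottery and the utility are given in advance, the discount factor does not depend on $N$, and even approximate equilibria fail to converge.

For particle systems without optimization, it is known that a unique fixed point need not describe the steady state [1]. Large deviations decide between competing limit sets [2, 4], and we use this idea.

Several other ideas are borrowed. Our contraction argument adapts the basic coupling of attractive particle systems [10]. The oscillation in our construction imitates the delayed relay $\dot y(t)=-\operatorname{sign}y(t-\tau)$ [5]. The serial lottery combines a residual claimant [3] with fixed priorities, which have been used to avoid global attractor assumptions in restless bandits [8].

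### 1.5 Organization

Section 2 gives the model and Section 3 the lotteries. Section 4 studies best responses and specifies the five-action system. Section 5 states the theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2. Mean Field Model

**Agents:** There are $N$ slots, each holding one agent. In every round the agents are partitioned uniformly at random into clusters of size $M$, where $M$ divides $N$.

**Actions, costs and coupons:** There are finitely many actions. Action $a$ costs $\theta_a$ and earns $r_a>0$ coupons.

**Lottery:** Each cluster has exactly $K$ winners, where $1\le K<M$. We set $\kappa=K/M$. We write $p_{\rho,a}$ for the probability that action $a$ wins against $M-1$ actions drawn independently from $\rho$.

**States:** An agent's surplus $x$ becomes $x+w$ after a win and $x-l$ after a loss, where $w,l>0$. The prize is $W=w+l$.

**Utility:** The payoff in a round is $u(x)-\theta_a$.

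**Regeneration:** After each round, each agent independently leaves with probability $1-\beta\in(0,1)$. His replacement draws a surplus from a finitely supported distribution $\Psi$.

**Best response policy:** Given a belief $\rho$, the value function satisfies
$$V(x)=u(x)+\max_a\big\{-\theta_a+\beta\,[\,p_{\rho,a}V(x+w)+(1-p_{\rho,a})V(x-l)\,]\big\}.\tag{1}$$
The maximizers are the *$\rho$-optimal* actions at $x$.

**Mean field equilibrium:** An MFE is a triple $(\rho,\sigma,\zeta)$. The randomized policy $\sigma$ uses only $\rho$-optimal actions, $\zeta$ is the resulting stationary surplus distribution, and $\rho$ is the action distribution induced by $\zeta$ and $\sigma$. For existence, see [12].

**Population map:** Fix $\sigma$, and draw a cluster of $M$ independent surpluses from a discrete distribution $m$. Let $\Phi m$ be the law of the surplus in one slot after a round, including regeneration. At an MFE, $\Phi\zeta=\zeta$.

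We write $m^N_k$ and $\rho^N_k$ for the empirical surplus and action distributions in round $k$, and $\|\cdot\|$ for total variation distance.

### 2.1 Discussion

To compare an MFE with the finite game, we need an equilibrium notion for the latter. A *plan* maps an agent's entry surplus and his own record of wins and losses to an action. A *profile* gives each slot a distribution over plans, from which its entrants draw independently. A policy $\sigma$ is a special case. Every profile has a unique steady state, since in each round all slots regenerate together with positive probability.

Let $J_i^N(\pi)$ be the expected lifetime payoff of an agent who enters slot $i$ in steady state and uses plan $\pi$. A profile is an *$\epsilon$-equilibrium* if no entrant can gain more than $\epsilon$ in expectation by changing his plan. The space of plans is compact, and $J_i^N$ is jointly continuous in the plan and the profile. Hence exact equilibria exist by the Kakutani–Fan–Glicksberg theorem [6].

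**Definition.** *Asymptotic equilibria* are $\epsilon_N$-equilibria along a sequence $N\to\infty$ with $\epsilon_N\to0$. An action distribution $\rho$ is *realizable* if there are asymptotic equilibria whose steady-state $\rho^N_0$ converges to $\rho$ in probability.

**Lemma 1.** *Suppose that, along a sequence of profiles, $\rho_0^N\to\rho$ in probability in steady state.*

*1) The payoff $J_i^N(\pi)$ converges to the payoff of $\pi$ under the odds $p_{\rho,a}$, uniformly in $i$ and $\pi$.*

*2) Suppose also that the profiles are asymptotic equilibria and all $p_{\rho,a}\in(0,1)$. Then, for each $n$, an entrant's plan is $\rho$-optimal at all histories of length at most $n$ with probability tending to one, uniformly over slots. Moreover, $\rho$ is the action distribution of an MFE.*

## 3. Lottery Scheme

In the *Plackett–Luce lottery* used in [12], member $i$ draws an independent unit exponential variable $E_i$. The $K$ smallest values of $E_i/r_{a_i}$ win. Here $p_{\rho,a}$ lies in $(0,1)$ and increases strictly with $r_a$. For fixed draws, raising one member's coupons either changes nothing or makes him a winner in place of exactly one other member.

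More generally, a lottery is *anonymous* if the law of its $K$ winners depends only on the members' coupons and treats the members symmetrically. It is *responsive* if the winning probability $P_1(r_1,\dots,r_M)$ of member 1 is $C^2$ near $(1,\dots,1)$, with $c_0:=\partial_1P_1(1,\dots,1)>0$. The Plackett–Luce lottery has both properties.

The winning probabilities sum to $K$, so the other first derivatives of $P_1$ at this point equal $-c_0/(M-1)$. Suppose that actions are numbers $s\in[-1,1]$, with coupons $r_s=1+\lambda^2s/c_0$. Then, uniformly in $\rho$,
$$p_{\rho,s}=\kappa+\lambda^2(s-y)+O(\lambda^4),\qquad y=\sum_s s\,\rho(s).\tag{2}$$

Finally, let $K=1$ and fix target odds $p_a$. The *serial lottery* divides the slots permanently into $M$ equal classes. Each cluster contains one member of every class, assigned by independent uniform permutations. The prize is offered to the members in class order. If it is still available, the member of class $j<M$ who took action $a$ wins it with probability
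$$\min\{1,\;Mp_a/(M-j+1)\}.$$
The member of class $M$ receives it if nobody else has.

## 4. Optimal Value Function

### 4.1 Concave utility

We need a strict form of the monotonicity proved in [12].

**Lemma 2.** *Let $u$ be concave and not affine, and use the Plackett–Luce lottery. For every integer $n\ge1$, each $\rho$-optimal action at $x+nW$ earns at most as many coupons as each $\rho$-optimal action at $x$.*

### 4.2 Utility with a convex stretch

Let the lottery be anonymous and responsive. Let $u$ be $C^2$ near $x_0$, with $u''(x_0)>0$. Since $u$ is nondecreasing, $u'(x_0)>0$.

The construction has three small parameters. We choose $\eta$ first, then $\delta$, and then $\lambda$, with $1/\lambda$ an integer. All three are fixed before $N\to\infty$. Set
$$\tau=\eta^2,\quad \psi=\eta^{11},\quad h=\eta^{13},\quad H=h+\eta\tau,\quad A=\delta^{-1/2},\quad T=\lambda^{-6}.$$

**Prize and lifetime:** Take $W=\lambda^5$, $l=\kappa W$ and $\beta=1-1/T$. As in the case study of [12], $l$ is the average prize. We measure surplus by $z=(x-x_0)/\lambda$. In these units the prize is $g=\lambda^4$.

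**Entry:** An agent enters at $z=5$ or $z=-5$ with probability $\psi$ each, and is then called *outer*. Otherwise he is *central*, and enters uniformly on $[-h/4,h/4]\cap(g/M)\mathbb Z$. All surpluses stay on the lattice $(g/M)\mathbb Z$.

**Actions and costs:** The actions are $s\in\{-1,-\eta,0,\eta,1\}$, with coupons as in (2). Put $d_1=h+\eta+(1-\eta)e^{-\tau}$ and $d_2=1+H$, and define
$$\Gamma(0)=0,\qquad\Gamma(\pm\eta)=\eta d_1,\qquad\Gamma(\pm1)=\eta d_1+(1-\eta)d_2 .$$
The costs are
$$\theta_s=\beta\lambda u'(x_0)(1+s)+\lambda^2u''(x_0)\Gamma(s).$$
For small $\lambda$, costs and coupons both increase with $s$.

Let $s_0(z)$ equal $0$ for $|z|<h$, $\eta\operatorname{sign}z$ for $h\le|z|<H$, and $\operatorname{sign}z$ for $|z|\ge H$.

**Lemma 3.** *For small $\lambda$, every MFE of this system has $\rho(0)\ge1-3\psi$. Moreover, every $\rho$-optimal action $s$ at a lattice point with $|z|\le3A+6$ satisfies*
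$$s_0(z-\delta)\le s\le s_0(z+\delta).\tag{3}$$

## 5. Mean Field Equilibrium and the Steady State

### 5.1 Validity of the MFE

**Theorem 1.** *Let $u$ be concave and not affine, and use the Plackett–Luce lottery. Let $(\rho,\sigma,\zeta)$ be any MFE. There is a constant $C$ such that, if all agents follow $\sigma$, then for all $N$, $k$ and initial surpluses,*
$$\mathbb E\|m^N_k-\zeta\|\le(k+1)\beta^k+C/\sqrt N.$$
*Moreover, $\rho$ is realizable.*

The proof uses two lemmas.

**Lemma 4.** *Under the hypotheses of Theorem 1,*
$$\|\Phi^km-\Phi^km'\|\le(k+1)\beta^k\|m-m'\|.$$
*Also, any two copies of the $N$-agent system can be coupled so that the expected fraction of slots in which they differ in round $k$ is at most $(k+1)\beta^k$.*

**Lemma 5.** *For any policy and anonymous lottery, there is a constant $C$ such that $\mathbb E\|m^N_{k+1}-\Phi m^N_k\|\le C/\sqrt N$ in steady state.*

### 5.2 Failure of the MFE

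**Theorem 2.** *Fix $1\le K<M$, an anonymous responsive lottery, and a utility $u$ that is $C^2$ near a point where $u''>0$. For every $\alpha\in(0,1/2)$, the parameters in Section 4.2 can be chosen so that the following hold.*

*1) Every MFE has $\rho(0)\ge1-\alpha$.*

*2) If all agents follow the policy of any MFE, then in steady state $\mathbb P(\rho^N_0(0)>\alpha)\le e^{-cN}$ for some $c>0$ and all large $N$.*

*3) No action distribution is realizable.*

The Tversky–Kahneman utility satisfies the hypothesis at every $x_0<0$. The main step is the next lemma.

**Lemma 6.** *Consider the system of Section 4.2 and a sequence of profiles. Suppose that the probability that an entrant's plan violates (3), at some history of length at most $AT$ with $|z|\le3A+6$, tends to zero uniformly over slots. Then in steady state at least $(1-31\tau)N$ agents take the actions $\pm1$, except with probability exponentially small in $N$.*

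The mechanism is as follows. At an MFE the mean action $y$ is nearly zero, and central entrants stay in the interval $(-h,h)$. If $y$ becomes positive, they lose too often and are discouraged. They reach the lowest action after a delay of $\tau T$ rounds, and $y$ then overshoots below zero. The next entrants win too often and move to the highest action. This oscillation keeps the middle interval almost empty. We show that, as a large deviation, it is far cheaper to start than to stop.

**Corollary.** *Fix a Plackett–Luce lottery and a non-affine $C^2$ utility $u$. Every MFE of every nudge system with this lottery and utility is realizable if and only if $u$ is concave.*

### 5.3 Selecting an MFE

Call an MFE *strict* if all $p_{\rho,a}\in(0,1)$ and the $\rho$-optimal action is unique at every reachable surplus.

**Theorem 3.** *Let $K=1$, and let $(\rho,\sigma,\zeta)$ be a strict MFE of an anonymous lottery. Use instead the serial lottery with $p_a=p_{\rho,a}$, and put $\bar p=\max_ap_a$. In every sequence of asymptotic equilibria, the steady-state action distribution of each class $j\le\min\{M-1,\,M+1-M\bar p\}$ converges to $\rho$ in probability. These classes contain at least a fraction $1-\bar p$ of the agents.*

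## 6. Conclusion

With concave, non-affine utility, the stationary MFE of a Plackett–Luce nudge system is a valid long-run prediction. With S-shaped utility, no anonymous responsive lottery carries such a guarantee. For a single prize, a fixed priority order recovers a strict MFE for all but a fraction $\bar p$ of the agents.

Theorem 2 uses small prizes, long lifetimes and entry near a point of convexity. It does not say that the calibrated example of [12] fails. It also gives no useful bound on how soon a system started at its MFE leaves it, and that time may be exponential in $N$. Probability weighting and public announcements of aggregate behavior are not treated.

## APPENDIX

## A. The Finite Game

**Proof of Lemma 1**

Under common randomness, changing one agent's plan affects at most $M^k$ slots within $k$ rounds. Conditioning on an entry into slot $i$ multiplies probabilities by at most $1/(1-\beta)$. Hence the empirical action distribution converges to $\rho$ in each of the entrant's first $n$ rounds, uniformly over slots and plans.

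Given the past and all current actions, his winning probability is $p_{\rho^N_k,a}+O(1/N)$. The law of his first $n$ outcomes therefore converges uniformly. Later rounds contribute uniformly little for large $n$, by polynomial growth. This proves 1).

There are finitely many histories of length at most $n$, and each has probability bounded below under every plan. A plan that is not $\rho$-optimal at one of them loses at least a fixed positive amount in the limit. This gives the first assertion of 2).

Finally, average the plan distributions over slots and pass to a weak limit. The limit is supported on optimal plans. Its discounted occupation measure has action marginal $\lim\mathbb E\rho_0^N=\rho$. The surplus marginal and the conditional action distributions of this measure form an MFE. ∎

**Proof of Theorem 3**

We use induction on $j$. The classes before $j$ are unaffected by the other classes. Suppose that their action distributions converge to $\rho$. Since $\sum_a\rho(a)p_a=1/M$, the conditional probability that the prize reaches a given member of class $j$ converges to
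$$\prod_{i<j}\Big(1-\frac1{M-i+1}\Big)=\frac{M-j+1}{M}.$$
For the stated values of $j$, his odds thus converge to $p_a$. The outcomes of two members of class $j$ are conditionally independent up to an error $O(1/N)$.

As in Lemma 1, and by strictness, their plans agree with $\sigma$ over any fixed horizon with probability tending to one. Their ages are independent and geometric. Hence their actions are asymptotically independent with law $\rho$, uniformly over pairs of slots. Chebyshev's inequality completes the induction.

The number of remaining classes is $\max\{1,\lceil M\bar p\rceil-1\}$, which is at most $M\bar p$. ∎

## B. Concave Utility

**Proof of Lemma 2**

Put $D(x)=V(x+w)-V(x-l)$ and $Q(d)=\max_a(\beta p_{\rho,a}d-\theta_a)$. Both $Q(d)$ and $\tilde Q(d)=\beta d-Q(d)$ are strictly increasing. Equation (1) gives
$$D(x)=[u(x+w)-u(x-l)]+Q(D(x+w))+\tilde Q(D(x-l)).$$
The same recursion holds along value iteration from zero, so $D$ is nonincreasing.

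Suppose that $D(x+W)=D(x)$. Then each of the three terms takes equal values at $x$ and $x+W$. Thus $u$ is affine on $[x-l,x+w+W]$, and the same equality for $D$ holds at $x+w$ and at $x-l$. Iterating shows that $u$ is affine on $\mathbb R$, a contradiction. Hence $D(x+nW)<D(x)$.

If $a$ is optimal at $x+nW$ and $a'$ is optimal at $x$, then
$$(p_{\rho,a}-p_{\rho,a'})\,(D(x+nW)-D(x))\ge0.$$
Therefore $r_a\le r_{a'}$. ∎

**Proof of Lemma 4**

Couple two copies using the same clusters, exponential draws and regenerations. Use the same action whenever the two surpluses agree. Call a slot *synchronized* if its surpluses agreed initially or it has regenerated. In such a slot, the first surplus minus the second is $n_iW$ for an integer $n_i$.

Within a cluster, change the coupons from those of the second copy to those of the first, one member at a time. Let $\mathbf e_i$ denote the unit vectors. By Lemma 2, a synchronized member $i$ changes the vector of winners by $0$ or by $\operatorname{sign}(n_i)(\mathbf e_j-\mathbf e_i)$ for some $j$. Adding this change to $n_i\mathbf e_i$ does not increase its $\ell^1$ norm. An unsynchronized member changes the synchronized coordinates by at most one in $\ell^1$ norm.

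Let $q_k$ be the expected fraction of unsynchronized slots. Let $e_k$ be the expected sum of $|n_i|$ over synchronized slots, divided by the number of all slots. The triangle inequality gives
$$q_{k+1}=\beta q_k,\qquad e_{k+1}\le\beta(e_k+q_k),\qquad e_0=0.$$
Hence $q_k+e_k\le(k+1)\beta^kq_0$, which is the second assertion.

For the first, begin with a maximal coupling of $m$ and $m'$, so that $q_0=\|m-m'\|$. In each round, apply the same argument to a cluster of $M$ independent copies of the coupled pair. ∎

**Proof of Lemma 5**

We may assume $N\ge2M^2$. Condition on the current surpluses, and let $\bar m$ be the conditional mean of $m^N_{k+1}$. Comparing sampling with and without replacement gives $\|\bar m-\Phi m_k^N\|\le M^2/N$.

Let $X_j$ count the slots of cluster $j$ whose next surplus is $x$. Then $\mathbb EX_j=M\bar m(x)$ and $\operatorname{Var}X_j\le M^2\bar m(x)$. A uniform set of $M$ slots avoids a given cluster with probability at least $1-M^2/N$. Therefore
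$$\operatorname{Cov}(X_1,X_2)\le(2M^2/N)(\mathbb EX_1)^2 .$$
It follows that $\operatorname{Var}m^N_{k+1}(x)\le3M^2\bar m(x)/N$.

It remains to bound $\sum_x\sqrt{\mathbb Em^N_{k+1}(x)}$, where the expectation is now in steady state. An agent with a given entry point and age $n$ has at most $n+1$ possible surpluses. By Cauchy–Schwarz, the sum is at most
$$\sum_x\sqrt{\Psi(x)}\;\sum_{n\ge0}\sqrt{(1-\beta)\beta^n(n+1)}<\infty.\qquad∎$$

**Proof of Theorem 1**

In steady state, telescoping and Lemma 4 give
$$\|m_0^N-\zeta\|\le\sum_{j\ge0}(j+1)\beta^j\,\|m^N_{-j}-\Phi m^N_{-j-1}\|.$$
By Lemma 5, the expectation is $O(N^{-1/2})$. Coupling an arbitrary initial state with the steady state gives the stated bound. Actions are drawn independently given the surpluses, so $\rho_0^N\to\rho$ in steady state. By Lemma 1, following $\sigma$ is an asymptotic equilibrium. ∎

## C. Best Responses on a Convex Stretch

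**Proof of Lemma 3**

*Step 1: a deterministic control problem.* For $y\in[-1,1]$ and a measurable control $s_t$ with values in the action set, put
$$F_y(z,s)=\int_0^\infty e^{-t}\Big[\tfrac12\Big(z+\int_0^t(s-y)\Big)^2-\Gamma(s_t)\Big]dt,\qquad v_y(z)=\sup_sF_y(z,s).$$
The function $F_y-z^2/2$ is affine in $z$, with slope $\int e^{-t}s_t\,dt-y$. So $v_y$ is convex in $z$ and continuous in $(y,z)$, and $|v_y'(z)-z|\le2$. The maximizer of $sq-\Gamma(s)$ increases with $q$, and it switches at $q=\pm d_1$ and $q=\pm d_2$.

We claim that $v_0$ is the continuous even function equal to $z^2/2$ on $[0,h]$, with
$$v_0'(z)=z+\eta+(1-\eta)e^{-(H-z)/\eta}\ \text{ on }(h,H],\qquad v_0'(z)=z+1\ \text{ on }[H,\infty).$$
This function has $v_0'(h+)=d_1$ and $v'_0(H)=d_2$. Differentiation shows that, away from $\pm h$,
$$v_0=z^2/2+\max_s\big(sv_0'-\Gamma(s)\big).$$
A path has $s_t=0$ at almost every time it spends at $\pm h$. Integrating along any path therefore shows that this function bounds $F_0$ from above. The feedback $s_0$ attains the bound, which proves the claim.

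Now let $y\ge0$ and $|z|<h$. Write $s=s^+-s^-$. The cross term between $\int s^+$ and $-\int s^-$ in the square is nonpositive, so
$$F_y(z,s)-F_y(z,-s^-)\le F_y(z,s^+)-F_y(z,0)\le F_0(z,s^+)-F_0(z,0)\le0.$$
Thus nonpositive controls suffice on $(-h,h)$. Their slopes are at most $h$ there, so by convexity
$$v_y'(z)\le h<d_1\qquad\text{for } y\ge0,\ z<h.\tag{4}$$

*Step 2: approximation.* Fix any belief $\rho$, with mean $y$. Define $f_\lambda$ by
$$u(x_0+\lambda z)=u(x_0)+\lambda u'(x_0)z+\lambda^2u''(x_0)f_\lambda(z).$$
By (2), the mean change of $z$ in a round is $(s-y+O(\lambda^2))/T$. The linear part of $u$ therefore cancels the first term of $\theta_s$, up to $O(\lambda^3)$ and terms that do not depend on the actions. The agent's problem is equivalent to
$$v^\lambda(z)=\sup\ \mathbb E\big[f_\lambda(z+S_G)-\Gamma^\lambda(s_G)\big],\qquad\Gamma^\lambda=\Gamma+O(\lambda).$$
Here $G$ is independent with $\mathbb P(G=k)=(1-\beta)\beta^k$, and $S_k$ is the displacement after $k$ rounds. The supremum is over rules mapping past outcomes to actions. For a given rule, the law of $(S_G,s_G)$ does not depend on $z$.

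The martingale part of $S_k$ has steps of size at most $g$, and $g^2T=\lambda^2$. Hence $S_G$ has uniformly bounded moments. By Azuma's inequality and the geometric tail of $G$,
$$\mathbb P(|S_G|>\lambda^{-1/2})\le C\exp(-c\lambda^{-1/2}).$$
On $|z|\le2\lambda^{-1/2}$ we have $f_\lambda''\to1$ uniformly. Elsewhere, $|f_\lambda|$ is at most $\lambda^{-2}$ times a fixed polynomial in $|z|$. Two consequences follow, uniformly in $\rho$ and on compact sets of $z$.

First, $v^\lambda-v_y\to0$. Indeed, the payoff of every rule is $\mathbb EF_y(z,s)+o(1)$, where $s$ is its action path in units of $T$ rounds. Conversely, every control can be approximated by one that is constant on rounds.

Second, $v^\lambda$ is convex on the lattice. The payoff of every rule has second differences at least $(g/M)^2/2$, less an error smaller than every power of $\lambda$.

An optimal action at $z$ maximizes $\beta(s+O(\lambda^2))q-\Gamma^\lambda(s)$, where
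$$q=\big[v^\lambda(z+(1-\kappa)g)-v^\lambda(z-\kappa g)\big]/g.$$
By the two consequences, for each fixed $r>0$,
$$v_y'(z-r)-o(1)\le q\le v_y'(z+r)+o(1),\tag{5}$$
with one-sided derivatives at kinks.

*Step 3: equilibrium.* Take any sequence of MFE with $\lambda\to0$. The limiting problem is symmetric, so we may assume $y\ge0$.

By (4) and (5), optimal actions on compact subsets of $(-\infty,h/2]$ are eventually nonpositive. A central agent thus has drift at most $O(\lambda^2)/T$ per round there, and vanishing noise. So he has $s_G\le0$ with probability tending to one.

Since $|v_y'-z|\le2$, the optimal action on compact subsets of $\{|z|\ge4\}$ is eventually $\operatorname{sign}z$. The two kinds of outer agents therefore contribute $\psi-\psi+o(1)$ to $y=\mathbb Es_G$. Consequently,
$$0\le y\le-\eta\,\mathbb P(\text{central},\ s_G\ne0)+o(1).$$
It follows that $y\to0$ and $\rho(0)\to1-2\psi$. Now (5) and the formula for $v_0'$ give (3). ∎

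## D. The Steady State of the Five-Action System

We measure time in units of $T$ rounds. An integral is a sum over rounds divided by $T$, and times are rounded to whole rounds. The *mass* of a set of agents is its size divided by $N$. In this appendix, $c$ and the constants in $O(\cdot)$ are absolute, and $N$ is large.

Let $y(t)$ be the population's mean action, and put
$$Y(t)=\int_0^ty,\qquad b(t)=\beta^{tT},\qquad\Delta=\eta^{1/2}\tau,\qquad\omega=\eta^{16}.$$
We take $\eta^{-1/2}$ to be an integer. A *cell* is an interval $[j\Delta,(j+1)\Delta]$. An interval is *signed* if $y\ge\Delta$ throughout it or $y\le-\Delta$ throughout it.

An agent is *regular* if his plan obeys (3) in the sense of Lemma 6, he lives for time at most $A$, and throughout his life
$$\Big|z(t')-z(t)-\int_t^{t'}(s-y)\Big|\le\delta.\tag{6}$$
A regular agent stays in the range where (3) applies.

An agent is *decided* once $|z|$ has reached $H+h$. Since $|y|\le1$, a regular decided agent keeps the same action, $1$ or $-1$, for life. Let $U(t)$ be the mass of undecided agents, and $U^*(t)$ the mass of those among them aged at least $4\tau$.

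### D.1 Typical behavior

A *kick of size $\chi$* is the event that the first $\lfloor\chi N\rfloor$ entrants after time $0$ all enter at $z=5$. It has probability at least $\psi^{\chi N}$. It is independent of the past and of all other randomness.

For $\delta\le\mu\le\tau$, let $\mathcal G(\mu)$ be the event that the following hold on $[-A,2A]$, for all $t\le t'\le t+1000\tau$.

- **(G1)** The irregular agents ever present have mass at most $\mu$.
- **(G2)** For each label $\ell$ listed below,
$$\Big|\frac1N\sum_i\ell_i(t)\big(\mathbf 1\{i\text{ survives to }t'\}-b(t'-t)\big)\Big|\le\mu.$$
- **(G3)** The entrants in $(t,t']$ have mass at most $1.1(t'-t)+\mu$. The outer ones, excluding any kick, have mass at most $4\psi(t'-t)+\mu$.
- **(G4)** The regular agents in any subinterval of $[-1,1]$ of length $r\in\{6\delta,4\omega\}$ have mass at most $30r/h+\mu$.

The labels are $1$, the action, the indicators of being counted in $U$ and in $U^*$, and
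$$f(z)=\operatorname{sign}(z)\,\mathbf 1\{|z|\ge20h\}.$$

**Lemma 7.** *We have $\mathbb P(\mathcal G(\mu)^c)\le e^{-c\mu^2N/\tau}$, both unconditionally and conditionally on a kick.*

*Proof.* The number of pairs $(t,t')$ does not depend on $N$. Bernstein's inequality then gives (G2) and (G3).

For (G1), a slot holds at most five relevant agents who live longer than $A$. It holds any with probability at most $10e^{-A/2}\ll\delta$, independently of other slots. The other relevant agents enter during $[-2A,2A]$. There are at most $10AN$ such entrants, except with probability $e^{-cN}$. Those whose plans violate (3) are counted by independent indicators with total mean $o(N)$. Binomial tail bounds thus handle the first two requirements of regularity, with mass $\mu/3$ each.

The expression in (6) is a martingale increment, up to an error below $\delta/4$. Number the entrants in order of arrival. Stop each one's martingale at departure, at age $A$, or when its absolute value exceeds $\delta/4$. If $\mu N/3$ of them exceed this level, then some combination with coefficients in $\{0,\pm1\}$ exceeds $\mu\delta N/12$.

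In one round, swapping two agents or redrawing one lottery changes such a combination by $O(Mg)$. By the bounded differences method for permutations and independent variables [11], its increment is conditionally sub-Gaussian with variance parameter $O(M^2g^2N)$. The probability in question is therefore at most
$$3^{10AN}\exp\Big(-\frac{c\,\mu^2\delta^2N}{AM^2\lambda^2}\Big),$$
which is below $e^{-N}$ for small $\lambda$.

For (G4), only central agents matter. By (3), two regular agents at distance at least $2\delta$ take actions in the order of their surpluses. By (6), two who enter in the same round at distance at least $6r$ therefore remain more than $r$ apart. So, for each entry round, the agents counted in (G4) have entry points in a single interval of length $6r$.

Fix one such interval for each round, and condition on all entry and departure times. The count is then dominated by a binomial variable with parameters $N$ and $13r/h$. A binomial tail bound finishes the proof, because the number of choices of lattice intervals does not depend on $N$. ∎

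We use kicks as follows. Let $E$ be determined by the past at time $0$. If $E$, a kick of size $\chi$ and an event $\mathcal G$ together imply $B$, then
$$\mathbb P(E)\le\psi^{-\chi N}\,\mathbb P(E\cap B)+\mathbb P(\mathcal G^c\mid\text{kick}).\tag{7}$$

We next record consequences of $\mathcal G(\mu)$. By (G2), the agents still present who entered during a recent interval of length $r$ have mass $(1+O(\tau))r+O(\mu)$. So a kick with $\mu\ll\chi\le\tau$ ends by time $2\chi$. Using also (G3), its members have mass at least $\chi/3$ throughout $[\chi,10\tau]$.

Set $s_i(t)=0$ for agents who enter after $t$. Then (G2) gives
$$y(t')=b(t'-t)\,y(t)+\frac1N\sum_{i\text{ present at }t'}\big(s_i(t')-s_i(t)\big)+O(\mu).\tag{8}$$
Only undecided, new or irregular agents contribute to the sum, and
$$|y(t')-y(t)|\le2U(t)+3(t'-t)+4\mu.\tag{9}$$

The following facts, and their mirror images, follow from (3) and (6) for regular agents. In (M2)–(M4) we assume $|y|=O(\tau)$ over the period concerned.

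- **(M1)** If $y\ge\Delta$ on $[t,t+\Delta]$ and $z(t)\le h-3\delta$, then $s\le0$ on that interval and $z(t+\Delta)\le-2h$. This uses $\Delta^2\gg h$.
- **(M2)** While $|z|<H-\delta$, an agent's speed is at most $\eta(1+O(\eta))$, up to the error in (6). Once $|z|\ge h+3\delta$, he moves outward at speed $\eta(1+O(\eta))$ until $|z|$ reaches $H-\delta$. He is decided within a further time $O(h/\eta)$.
- **(M3)** A central agent has $|s|\le\eta$ until age $\tau-\Delta$. Suppose that $y\ge\Delta$ for time $\Delta$ after his entry. Then $z=-\eta a+O(\eta\Delta)$ at each age $a\le\tau-\Delta$, and he is decided with $s=-1$ by age $\tau+2\Delta$.
- **(M4)** If $[t,t+\Delta]$ is signed, every agent present at $t$ is decided or gone by $t+\tau+2\Delta$, unless $z(t)$ is within $3\delta$ of $\pm h$. The exceptions are bounded by (G4).

### D.2 The oscillation is hard to stop

Let $\nu$ be a small absolute constant. Call time $t$ *down-primed* if $-300\tau\le y(t)\le303\tau$ and all agents, except for mass $\nu\tau$, are of one of two kinds:

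- decided and aged at least $\tau$;
- of age $a<\tau$, with $|z+\eta a|\le\nu\eta\tau$.

Define *up-primed* by reversing the signs of $y$ and $z$. Let $\mathcal O_t$ be the event that $[t-305\tau,t]$ contains a primed time.

**Lemma 8.** *On $\mathcal G(\nu\tau/10)$, without a kick, $\mathcal O_0$ implies both $\mathcal O_{2\tau}$ and that $[0,\tau]$ contains a signed cell.*

*Proof.* Consider a down-primed time, and shift it to $0$. By (9), $|y|=O(\tau)$ on $[0,306\tau]$. Put $t_1=\max\{y(0),0\}$. Let $t_0$ be the first time $t\ge0$ at which $y<\Delta$, capped at $304\tau$.

By (M2) and (M3), the agents entering in $(-\tau,t_0]$ switch from $|s|\le\eta$ to $s=-1$ at age $\tau+O(\nu\tau)$, apart from mass $O(\nu\tau)$. Later central entrants do not switch before age $\tau-\Delta$. Hence (8) gives
$$y(t)=y(0)-t+O(\nu\tau)\qquad\text{for }0\le t\le t_0+\tau.$$
In particular, $t_0=t_1+O(\nu\tau)$.

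Put $t'=t_1+3\tau/2$. For $t_0+\tau\le t\le t'$, the further agents who can have switched have mass $t-t_0-\tau+O(\nu\tau)$. So
$$y(0)-t-O(\nu\tau)\le y(t)\le t-t_1-2\tau+O(\nu\tau).$$
For small $\nu$ we conclude that $y\le-\tau/8$ on $[t'-5\tau/4,t']$, and that $y(t')\ge-302\tau$.

Apply (M3) and (M4) to this interval. At time $t'$, the only exceptions to being up-primed are:

- irregular agents;
- recent outer entrants;
- the exceptions in (M4);
- agents aged between $\tau-\Delta$ and $\tau+2\Delta$.

Their total mass is at most $5\nu\tau/10+O(\Delta)\le\nu\tau$. So $t'$ is up-primed, and $t'\le305\tau$.

Repeating the argument gives the first assertion. In each repetition, $[0,t_0)$ and $[t'-5\tau/4,t']$ are signed, and the gap between them is shorter than $\tau/3$. This gives the second. ∎

By stationarity and Lemma 7,
$$\mathbb P(\mathcal O_0^c\cap\mathcal O_{2\tau})=\mathbb P(\mathcal O_0\cap\mathcal O_{2\tau}^c)\le e^{-c\tau N}.\tag{10}$$

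**Lemma 9.** *Let $\mathcal Q$ be the event that $U(0)\le40\tau$, $|y(0)|\le200\tau$, and $[0,\tau]$ contains no signed cell. Then $\mathbb P(\mathcal Q)\le e^{-c\tau^3N}$.*

*Proof.* Work on $\mathcal G(\tau^2)$, and assume the two bounds at time $0$. By (9), $|y|\le300\tau$ on $[0,2\tau]$. For agents undecided at time $0$, put $a_i=(H-|z_i(0)|)/\eta$, and define
$$R(t)=y(0)+\frac1N\sum_{i\text{ undecided at }0}\big(\operatorname{sign}z_i(0)\,\mathbf 1\{a_i\le t\}-s_i(0)\big).$$

Call a cell in $[0,\tau-2\Delta]$ *clean* if the agents with $a_i$ within $\Delta$ of it have mass at most $\eta^{1/3}\tau$. All but $O(\eta^{-1/3})$ cells of $[0,\tau]$ are clean. The function $R$ and the clean cells are determined at time $0$.

On a clean cell, $R$ varies by at most $\eta^{1/3}\tau$. By (G2), the undecided agents who depart during $[0,\tau]$ have mass $O(\tau^2)$. Thus (8), (M2) and (M3) give, on clean cells,
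$$y(t)=R(t)+(\text{mass of kicked agents present})+O(\eta^{1/3}\tau).\tag{11}$$

Let $E$ be the event that the two bounds at time $0$ hold, $\mathcal O_0$ fails, and $|R|\le C_1\eta^{1/3}\tau$ on every clean cell. For a suitable absolute constant $C_1$, Lemma 8 and (11) without a kick show that $\mathcal Q\cap\mathcal G(\tau^2)\subset E$.

Now suppose that $E$ is followed by a kick of size $\chi=\eta^{1/4}\tau$. By (11), $y\ge\Delta$ on every clean cell after time $\chi$. So $y\ge\Delta$ on all but $O(\eta^{-1/3})$ cells of $[0,\tau]$. The first such cell starts at a time $r=O(\eta^{1/6}\tau)$.

We claim that $r+\tau+2\Delta$ is down-primed. The agents present at $r$ are covered by (M4). Those who enter later, in the first of two consecutive cells with $y\ge\Delta$, are covered by (M3). By (G1), (G3) and (G4), the remaining agents and all exceptions have mass $O(\eta^{1/6}\tau)\le\nu\tau$. Hence $\mathcal O_{2\tau}$ holds.

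By (7) and (10),
$$\mathbb P(E)\le\psi^{-\chi N}e^{-c\tau N}+e^{-c\tau^3N}.$$
The lemma follows because $\chi\log(1/\psi)=11\eta^{1/4}\tau\log(1/\eta)\ll\tau$. ∎

Let $\mathcal L_t$ be the event that $U^*(t-j\tau)\le25\tau$ for $j=0,\dots,4$.

**Lemma 10.** *We have $\mathbb P(\mathcal L_0\cap\mathcal L_\tau^c)\le e^{-c\tau^3N}$.*

*Proof.* Work on $\mathcal L_0\cap\mathcal G(\tau^2)$. By (G3), $U(-j\tau)\le30\tau$ for $j=0,\dots,4$. By (9), $y$ stays within $80\tau$ of $y(-4\tau)$ on $[-4\tau,\tau]$.

Suppose that $y(-4\tau)\ge100\tau$. By (M1), each regular central entrant of $(-4\tau,-3\tau]$ falls to $-2h$ or below within time $\Delta$. He then descends at speed at least $\eta$, so he is decided or gone by time $\tau$. Hence (G1) and (G2) give
$$U^*(\tau)\le25\tau\,b(\tau)+2\tau^2<25\tau.$$
The case $y(-4\tau)\le-100\tau$ is symmetric.

Otherwise $|y|\le180\tau$ throughout. If $[-3\tau,-2\tau]$ contains a signed cell, then $U^*(\tau)=O(\tau^2)$ by (M4). If it does not, then $\mathcal Q$ occurs, shifted by $-3\tau$. Lemmas 7 and 9 finish the proof. ∎

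### D.3 The middle interval is easy to empty

Let $\mathcal G'$ be $\mathcal G(\delta)$ together with the event that each round in $[-A,2A]$ has at most $1.1N/T$ entrants. Its complement has exponentially small probability, with or without a kick.

Put $\chi=\eta^9$. Let $n_j$ be the time average of $N^{-1}\sum_if(z_i)$ over $[(j-1)\tau,j\tau)$. Note that $n_0$ is determined by the past at time $0$.

**Lemma 11.** *Apply a kick of size $\chi$ if $n_0>-\chi/10$, and no kick otherwise. In both cases, on $\mathcal G'$, the event $\mathcal L_{j\tau}$ holds for some integer $j$ with $0<j\tau\le2A$.*

*Proof. Step 1: $|y|$ hardly exceeds $\eta$.* We show that
$$\int_{-\tau}^{2A}(|y|-\eta)^+\le\omega.\tag{12}$$

Suppose that $y>\eta$ on $(t,t')$, where $t'-t\le\tau$. A regular agent who is not within $3\delta$ of $\pm h$ or $\pm H$ at time $t$ then has $s(t')\le s(t)$. Regular central entrants have $s\le0$. By (8), (G3) and (G4),
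$$y(t')\le b(t'-t)y(t)+4\psi(t'-t)+\chi(t,t')+\delta_1.$$
Here $\chi(t,t')$ is the kicked mass entering in $(t,t']$, and $\delta_1=O(\delta/h)$. Iterating, we obtain for an interval of any length on which $y>\eta$,
$$y(t')\le\max\{y(t),\eta\}-\tfrac\eta4(t'-t)+\chi(t,t')+\delta_1.$$

Such an interval cannot have length $A/2$. For $t'\ge-\tau$ we may therefore start it at a time when $y\le\eta$. Since the kick ends by time $2\chi$, we get $y\le\eta+\delta_1$ outside $[0,5\chi/\eta]$, and $y\le\eta+\delta_1+\chi$ inside it. The same argument gives $y\ge-\eta-\delta_1$. The integral in (12) is thus at most $3A\delta_1+5\eta^{17}$, which is below $\omega$.

*Step 2: $Y$ must move.* Suppose that $Y$ varies by at most $10h$ on $[-\tau,10\tau]$. Consider a regular agent who is central or who entered by time $-\tau$. Let $r$ be the first time in this window at which $|z|\ge20h$, if there is one.

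Before $r$ we have $f(z)=0$, and by (6) the integral of $s$ over any interval is $O(h)$. After $r$ he keeps his sign, stays in $|z|\ge9h$, and has $|s|\ge\eta$. If $r>-\tau$, he switches from $|s|=\eta$ to $|s|=1$ at time $r+\tau+O(h/\eta)$. If $r=-\tau$, he has $|s|=1$ from time $O(h/\eta)$ on. In all cases,
$$\int_I\big[s(t)-\eta f(z(t))-(1-\eta)f(z(t-\tau))\big]dt=O(h/\eta)$$
for every interval $I\subset[0,10\tau]$ within his life. Here $f(z)$ is read as zero before his entry.

Sum over agents, divide by $N\tau$, and apply (G2) with the label $f$. Irregular agents and unkicked outer entrants contribute $O(\psi)$. We obtain
$$\eta n_j+(1-\eta)\big(b(\tau)n_{j-1}+\chi_j\big)=O(\eta^{10}),\qquad j=1,\dots,10,$$
where $\chi_j$ is the average mass of kicked agents younger than $\tau$ during $[(j-1)\tau,j\tau)$.

For $j\ge2$ we have $\chi_j\le2\chi^2/\tau=O(\eta^{10})$. Thus $|n_{j-1}|\le2\eta|n_j|+O(\eta^{10})$. Since $|n_{10}|\le1$, this gives $n_1=O(\eta^9)$. The equation for $j=1$ becomes
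$$b(\tau)n_0+\chi_1=O(\eta^{10}).$$
Without a kick, this gives $n_0>-\chi/10$. With a kick, $\chi_1\ge\chi/4$, and it gives $n_0\le-\chi/5$. Both conclusions contradict the rule in the lemma.

*Step 3: movement of $Y$ drains the undecided agents.* By Step 2 and symmetry, we may assume that there are $-\tau\le r<r'\le10\tau$ with $Y(r')-Y(r)>10h$ and $Y\ge Y(r)$ on $[r,r']$.

Call an agent present at $r$ a *veteran* if he is regular and $|z(r)-h|>2\omega$. By (G1) and (G4), the other agents present at $r$ have mass $O(\eta^3)$. A veteran above $h$ has $s\ge\eta$ for life, by (6) and (12). A veteran below $h$ has $s\le0$ on $[r,r']$ and $z(r')\le-8h$. He then has $s\le-\eta$ for life.

Let $t^*$ be the last time after $r'$ at which an undecided veteran is present, or $t^*=r'$ if there is none. Then $t^*\le A+10\tau$. Suppose that this veteran has positive sign, the other case being symmetric. By (6) and (12),
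$$\int_{r'}^{t^*}(\eta-y)^+\le H+h+\delta+\omega\le1.1\eta\tau.$$

Call $e\in[r',t^*]$ *bad* if $\int_e^t(\eta-y)^+>\eta(t-e)/2$ for some $t\in(e,t^*]$. Cover the bad times, from left to right, by disjoint intervals $[e,t)$ of this kind. This shows that they have total length at most $2.2\tau$.

If $e$ is not bad, then $Y(t)-Y(e)\ge\eta(t-e)/2$ up to time $t^*$. A regular central agent entering at $e$ then has $s\le0$ up to that time, and he is decided by age $2.2\tau$.

One round after $t^*$, the undecided agents therefore entered in $[r,r']$, at bad times, or during the last $2.2\tau$, apart from mass $O(\eta^3)$. Their mass is at most
$$1.1\,(11+2.2+2.2)\,\tau+O(\eta^3)\le18\tau.$$
So $U\le25\tau$ for a further time $5\tau$, which proves the lemma. ∎

**Proof of Lemma 6**

By stationarity and Lemma 10,
$$\mathbb P(\mathcal L_0^c\cap\mathcal L_\tau)=\mathbb P(\mathcal L_0\cap\mathcal L_\tau^c)\le e^{-c\eta^6N}.$$
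Hence the probability that $\mathcal L_0$ fails but $\mathcal L_{j\tau}$ holds for some $0<j\tau\le2A$ is at most $(2A/\tau)e^{-c\eta^6N}$.

Split $\mathcal L_0^c$ into the two cases of Lemma 11, and apply (7) to each, with kick sizes $\eta^9$ and $0$. For some $c'>0$ independent of $N$,
$$\mathbb P(\mathcal L_0^c)\le\frac{4A}{\tau}\exp\Big(\big[11\eta^9\log(1/\eta)-c\eta^6\big]N\Big)+e^{-c'N}.$$
This is exponentially small when $\eta$ is small. On $\mathcal L_0\cap\mathcal G(\tau^2)$ we have $U(0)\le30\tau$, and every regular decided agent takes an action $\pm1$. ∎

**Proof of Theorem 2**

Choose $\eta$ small enough for the preceding lemmas and so that $31\tau\le\alpha$. Then choose $\delta$ and $\lambda$. Lemma 3 gives 1). It also shows that every MFE policy satisfies (3), so Lemma 6 gives 2).

Suppose that $\rho$ is realizable. By (2), all winning probabilities lie in $(0,1)$. By Lemma 1, $\rho$ is the action distribution of an MFE, so $\rho(0)\ge1-\alpha$. By Lemmas 1 and 3, the realizing profiles satisfy the hypothesis of Lemma 6. Hence $\rho(0)\le\alpha$, which contradicts $\alpha<1/2$. ∎
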